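\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Conv}{\mathrm{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title[Extreme expectations with few distinct factors]
{Extreme expectations of convolutions of laws\\
on a finite set of reals need few distinct factors\\
given two moments, but in general not given three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of \citet{Mattner}, extreme expectations of Bernoulli convolutions
with $r$ prescribed first moments are attained with at most $r+2$ distinct factors,
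whatever the total number $n$ of factors. We replace $\{0,1\}$ by an arbitrary
finite set $A\subseteq\R^d$ and show that a bound independent of $n$ exists
exactly if $r\le1$, or $r=2$ and $A$ lies on a line, or $A$ is contained in a
three-term arithmetic progression. For $k$ real points and given mean and variance,
$\binom{k+2}{3}$ distinct factors suffice, and the order $k^3$ is needed for some sets.
In every case not listed, for example for $A=\{0,1,3\}$ and $r=3$, it can happen that
the $n$ factors of each maximiser are all distinct.

In nonprobabilistic terms, a symmetric and separately affine function of $n$ points of a
polytope, subject to two equality constraints of the same kind, attains its extrema with
boundedly many distinct points. With three constraints this fails for every polytope of
dimension at least two.
\end{abstract}
\maketitle

\section{Introduction and results}

Suppose that we want to bound $\E\,g(X_1+\dots+X_n)$ for independent $X_i$, and that we know
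only the possible values of the summands and the first $r$ moments of their sum.
The number of unknowns in this problem grows with $n$.
For $\{0,1\}$-valued summands, however, \citet[Theorem~1.1]{Mattner} showed that the extrema
are attained when the $X_i$ fall into at most $r+2$ identically distributed groups, with at
most $r$ of these groups nondegenerate. The case $r=1$ is due to
Chebyshev (\citeyear{Chebyshev}) for tail probabilities and to
\citet[Corollary~2.1]{Hoeffding1956} in general.

Is this a fact about Bernoulli laws, or about sums of independent variables?
More precisely, for which finite sets of values, and for which $r$, do boundedly many groups
suffice? Theorem~\ref{Thm:main} below gives the complete list.

We need some notation. Let $\N\coloneqq\{1,2,\ldots\}$, $\N_0\coloneqq\N\cup\{0\}$, and
$\underline n\coloneqq\{1,\ldots,n\}$. For a finite nonempty set $A$, let $\Prob(A)$
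be the simplex of all laws on $A$. If $A\subseteq\R^d$, $n\in\N$, $r\in\N_0$, and
$P,Q\in\Prob(A)^n$, we put $\Conv_P\coloneqq P_1\ast\cdots\ast P_n$ and
\[
 D_r(Q)\ \coloneqq\ \big\{P\in\Prob(A)^n:\ \Conv_P\,h=\Conv_Q\,h
 \text{ for each polynomial $h$ of degree at most }r\big\},
\]
where $Mh\coloneqq\int h\,\mathrm dM$. Given also a function $g:\R^d\to\R$, a
{\em maximiser} is a point of the compact set $D_r(Q)$ at which $P\mapsto\Conv_P\,g$ is
largest. We study
\[
 N(A,r)\ \coloneqq\ \sup_{n,Q,g}\ \min\big\{\#\{P_1,\ldots,P_n\}: P\text{ is a maximiser}\big\}.
\]
Minima are covered by passing to $-g$. The problem is unchanged by an injective affine
transformation of the affine hull of $A$. Mattner's theorem yields $N(\{0,1\},r)\le r+2$.

\begin{Thm}\label{Thm:main}
Let $A\subseteq\R^d$ be finite and nonempty, and let $r\in\N_0$. Then $N(A,r)<\infty$ if and
only if at least one of the following conditions holds:
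\begin{enumerate}
\item[\rm(i)] $r\le1$.
\item[\rm(ii)] $r=2$, and $A$ lies on a line.
\item[\rm(iii)] $A\subseteq\{a,\,a+v,\,a+2v\}$ for some $a,v\in\R^d$.
\end{enumerate}
If none of them holds, then for every $n\ge2$ there are $Q\in\Prob(A)^n$ and $g$ such that,
for each maximiser $P$, no two of $P_1,\ldots,P_n$ are equal or translates of each other.
\end{Thm}

Thus on the real line the reduction to boundedly many groups is always possible given the mean
and the variance. Given three moments it is possible for $\{0,1,2\}$, but for neither
$\{0,1,3\}$ nor $\{0,1,2,3\}$. For the vector of counts in independent trials with three outcomes,
it already fails given the mean vector and the covariance matrix.

In the positive cases we have the following bounds.

\begin{Thm}\label{Thm:bounds}
Let $A$ denote a finite nonempty set, with $k\coloneqq\#A$, and let $r\in\N_0$.
\begin{enumerate}
\item[\rm(a)] Let $A\subseteq\R$, and let $r\le2$ or $k\le2$. For all $n,Q,g$ there is a
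maximiser $P$ such that, for $j\in\N_0$, each set of $j+1$ points is the support of at most
$\binom rj$ distinct laws among the $P_i$. Hence
\begin{equation}\label{Eq:bound}
 N(A,r)\ \le\ \sum_{j=0}^r\binom rj\binom k{j+1}\ =\ \binom{k+r}{r+1}.
\end{equation}
\item[\rm(b)] For $r\in\{1,2\}$ and $m\in\N$, there is an $A\subseteq\Z$ with $k=(r+1)m$ and
$N(A,r)\ge m^{r+1}$.
\item[\rm(c)] We have $N(A,r)\le2^k-1$ if $A\subseteq\R^d$ and $r\le1$, and
$N(\{0,1,2\},r)\le\lceil3r/2\rceil+3$ for every $r$.
\end{enumerate}
\end{Thm}

For $k=2$, part (a) is Mattner's theorem. For $r=2$ it says that one needs, apart from Dirac
laws, at most two laws on each pair of points and one law on each triple. So, for fixed
$A\subseteq\R$, finding the best bound for $\E\,g(X_1+\dots+X_n)$ given mean and variance reduces
to a number of problems polynomial in $n$, each with a bounded number of real unknowns.
By (b), the order $k^{r+1}$ in~\eqref{Eq:bound} cannot be lowered for $r\in\{1,2\}$.
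We do not determine the exact finite values of $N(A,r)$.

Part (a) does not depend on the constraints being moments, nor on $\Prob(A)$ being a simplex.
By a {\em polytope} we mean the convex hull of a finite nonempty set in a Euclidean space, and
we count a polytope among its own faces. A function on $K^n$ is {\em multiaffine} if it is
affine in each of its $n$ arguments, and {\em symmetric} if it is invariant under their
permutations.

\begin{Thm}\label{Thm:polytope}
Let $K$ be a polytope, $n\in\N$, and $r\in\N_0$. Consider symmetric multiaffine functions
$f_0,\ldots,f_r:K^n\to\R$ and vectors $c\in\R^r$ with
\[
 D\ \coloneqq\ \{x\in K^n: f_\ell(x)=c_\ell\text{ for }\ell\in\underline r\}\ \ne\ \emptyset .
\]
\begin{enumerate}
\item[\rm(a)] If $r\le2$ or $\dim K\le1$, then $\max_Df_0$ is attained at some $x$ with
\begin{equation}\label{Eq:faces}
 \#\big(\{x_1,\ldots,x_n\}\cap\operatorname{relint}\Gamma\big)\ \le\ \binom r{\dim\Gamma}
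 \quad\text{ for each nonempty face $\Gamma$ of $K$}.
\end{equation}
\item[\rm(b)] If $r\ge3$ and $\dim K\ge2$, then $f_0,\ldots,f_r$ and $c$ can be chosen such
that $\max_Df_0$ is attained only at points $x$ with $x_1,\ldots,x_n$ distinct.
\end{enumerate}
\end{Thm}

Let us separate what is new here from earlier work. That $r+1$ atoms for each summand are enough
is a reduction of the classical kind treated by \citet{Hoeffding1955}. He constrains each
summand separately, and his result does not limit the number of distinct laws. The first bound
in Theorem~\ref{Thm:bounds}(c) just uses the variation of two factors at a time that goes back to
Chebyshev and Hoeffding.

For scalar variables, results related to Mattner's are given by \citet{KKR}.
\citet[Theorem~2.8]{RS} allow any $r$ independent linear conditions on the coefficients of a monic
real-rooted polynomial, and show that the local extreme points then have at most $r$ distinct
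roots. This is essentially the case $\dim K=1$ of Theorem~\ref{Thm:polytope}(a).
\citet[Theorem~3.3]{DRS} prove an analogue for real polynomials with all roots in the closed
left half-plane. The second bound in Theorem~\ref{Thm:bounds}(c) is their argument applied to
generating functions.

For vector variables, the degree principle of \citet{GRW} bounds the number of distinct points in
terms of the degree of the polynomial considered, whereas our $f_0$ may have degree~$n$.
Approximations by convolutions with few distinct factors, their number depending on the accuracy,
are due to \citet[Theorem~2 and the sentence following it]{DKS}. To our knowledge, the case of two
constraints with $\dim K\ge2$, hence the sufficiency of (ii), and all our lower bounds,
including the necessity part of Theorem~\ref{Thm:main}, are new.

The proofs in \citet{RS} and \citet{DRS} place a polynomial with too many distinct roots inside a
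line segment of feasible polynomials. In Lemma~\ref{Lem:penalty} we use instead a curve whose
second derivative is a tangent vector, which suffices after a strictly convex term has been added
to the objective. For the negative results, Lemma~\ref{Lem:model} gives a planar problem with
three constraints, in which one multiaffine function forces all points onto a parabola and a second
one prescribes their positions on it. Lemmas~\ref{Lem:extract} and~\ref{Lem:local} show that this
problem is a scaling limit of ours whenever (i)--(iii) fail. The resulting functions $g$ are
constructed for the purpose, and we make no negative claim about special classes such as indicators
of half-lines.

\section{Proofs}

We begin with the setting of Theorem~\ref{Thm:polytope}. We may assume that the affine hull of $K$ is
a hyperplane $H\subseteq\R^m$ with $0\notin H$. We regard the vectors of $\R^m$ as linear forms in $m$
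indeterminates, so that
\[
 \Pi(x)\ \coloneqq\ x_1x_2\cdots x_n\quad\text{ for }x\in K^n
\]
is a form of degree $n$. Each $f_\ell$ extends uniquely to a multilinear function on $(\R^m)^n$,
and the extension is symmetric. Hence $f_\ell=L_\ell\circ\Pi$ for a linear functional $L_\ell$ on the
space of forms of degree $n$. We fix a Euclidean norm on that space and put
\[
 \Psi_t(G)\ \coloneqq\ L_0G-t\sum_{\ell=1}^r(L_\ell G-c_\ell)^2+\frac1t\|G\|^2
 \quad\text{ for }t>0.
\]
The quadratic penalty is a standard way of avoiding regularity assumptions on constraints;
compare \citet{McShane}.

\begin{Lem}\label{Lem:penalty}
Let $r\le2$ or $\dim K\le1$. If $t>0$ and $x$ maximises $\Psi_t\circ\Pi$ on $K^n$, then $x$
satisfies~\eqref{Eq:faces}.
\end{Lem}

\begin{proof}
Let $T_i$ be the linear space parallel to the face having $x_i$ in its relative interior, and let
$T\coloneqq T_1\times\dots\times T_n$ and $G\coloneqq\Pi(x)$. For $v\in T$ and real $\epsilon$ near $0$,
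we have $x+\epsilon v\in K^n$ and
$\Pi(x+\epsilon v)=G+\epsilon G_1(v)+\epsilon^2G_2(v)+O(|\epsilon|^3)$, where
\[
 G_1(v)\ \coloneqq\ G\sum_i\frac{v_i}{x_i},\qquad
 G_2(v)\ \coloneqq\ G\sum_{i<j}\frac{v_iv_j}{x_ix_j}.
\]
With $\Lambda$ denoting the derivative of $\Psi_t$ at $G$, maximality gives, for every $v\in T$,
\begin{gather}
 \Lambda G_1(v)\ =\ 0,\label{Eq:first}\\
 \Lambda G_2(v)-t\sum_{\ell=1}^r\big(L_\ell G_1(v)\big)^2+\frac1t\|G_1(v)\|^2\ \le\ 0.\label{Eq:second}
\end{gather}

Suppose that \eqref{Eq:faces} fails for $\Gamma$. Then $\dim\Gamma\ge1$, and after renumbering,
$x_1,\ldots,x_q$ are distinct points of $\operatorname{relint}\Gamma$, with
$q\coloneqq\binom r{\dim\Gamma}+1$. In particular $T_1=\dots=T_q$. By our assumption on $r$ and $K$, one of
the following cases occurs. In each we define a subspace $T'\subseteq T$, with the components
of index greater than $q$ understood to be zero:
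\[
\begin{array}{lll}
 \dim\Gamma>r: & q=1, & T'\coloneqq T_1,\\[2pt]
 \dim\Gamma=1\le r:\quad & q=r+1,\quad & T'\coloneqq T_1\times\dots\times T_q,\\[2pt]
 \dim\Gamma=2=r: & q=2, & T'\coloneqq T_1\times\R(x_1-x_2).
\end{array}
\]
In all three cases $\dim T'\ge r+1$. So there is a nonzero $v\in T'$ with $L_\ell G_1(v)=0$ for
$\ell\in\underline r$.

Whenever $i<j\le q$, the vector $v_j$ is a real multiple of $x_i-x_j$. Since $v_i\in T_i=T_j$, the identity
\[
 \frac{v_i\,(x_i-x_j)}{x_ix_j}\ =\ \frac{v_i}{x_j}-\frac{v_i}{x_i}
\]
shows that $G_2(v)$ belongs to the linear space $G_1(T)$. Hence $\Lambda G_2(v)=0$ by~\eqref{Eq:first},
and then $G_1(v)=0$ by~\eqref{Eq:second}. This means that
\[
 \sum_{i=1}^q v_i\prod_{j\in\underline q\setminus\{i\}}x_j\ =\ 0 .
\]
Being distinct points of $H$, the linear forms $x_1,\ldots,x_q$ are pairwise coprime. So $x_i$ divides
$v_i$, that is, $v_i\in\R x_i$, for $i\in\underline q$. As $v_i$ is parallel to $H$ and $x_i$ is not,
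we get $v=0$, a contradiction.
\end{proof}

The next lemma is the familiar device of replacing successive maximisations by a single one.

\begin{Lem}\label{Lem:lex}
Let $\varphi_1,\ldots,\varphi_m$ be continuous real functions on a nonempty compact metric space $X_0$,
and let $X_j$ be the set of points maximising $\varphi_j$ on $X_{j-1}$, for $j\in\underline m$. Let
$x^*\in X_m$, and let $Y\subseteq X_0$ be closed and disjoint from $X_m$. Then some linear combination
$\varphi$ of the $\varphi_j$ satisfies $\varphi(x)<\varphi(x^*)$ for all $x\in Y$.
\end{Lem}

\begin{proof}
Subtracting constants, we may assume that $\varphi_j(x^*)=0$ for all $j$. We construct linear combinations
$h_m,\ldots,h_0$ with $h_j<0$ on $X_j\cap Y$, starting from $h_m\coloneqq0$. On $X_{j-1}$ we have
$\varphi_j\le0$, with equality only on $X_j$. So $\varphi_j<0$ on the compact set
$\{x\in X_{j-1}\cap Y:h_j(x)\ge0\}$, and we can take $h_{j-1}\coloneqq h_j+M\varphi_j$ with $M$ large.
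Finally let $\varphi\coloneqq h_0$.
\end{proof}

For the remaining three lemmas we fix $n\ge2$ and distinct nonzero reals $\xi_1,\ldots,\xi_n$ with sum zero.
We write $S_j(x)\coloneqq\sum_ix_i^j$ for $x\in\R^n$, and put $\eta_i\coloneqq\xi_i^2$, $s\coloneqq S_2(\xi)$, and
\[
 X\ \coloneqq\ \big\{(x,y)\in\R^n\times[0,\infty[^{\,n}\ :\ S_1(x)=0,\ S_2(x)=S_1(y)=s\big\}.
\]
This is a compact set containing $(\xi,\eta)$. The identity
\[
 \prod_{i=1}^n(1+x_i\sigma+y_i\tau)\ =\ \sum_{j,l\ge0}E_{j,l}(x,y)\,\sigma^j\tau^l
\]
defines symmetric multiaffine functions $E_{j,l}$ of the $n$ points $(x_i,y_i)$, with $E_{j,l}=0$ for $j+l>n$.
Not all of them will be available to us as limits of expectations, so we use only those with index in
\[
 I\ \coloneqq\ \big\{(j,l)\in\N_0^2\ :\ j+l\le n,\ \text{ and }\ j=0\text{ or }l\le1\big\}.
\]

\begin{Lem}\label{Lem:model}
There is a linear combination $\varphi$ of the $E_{j,l}$ with $(j,l)\in I$ such that, whenever $(x,y)\in X$ and
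$\varphi(x,y)\ge\varphi(\xi,\eta)$, the $x_i$ are distinct and the $y_i$ are positive.
\end{Lem}

\begin{proof}
On $X$ we have $2E_{0,2}=s^2-S_2(y)$ and
\[
 2E_{2,1}\ =\ \sum_iy_i\Big(\big(\textstyle\sum_{j\ne i}x_j\big)^2-\sum_{j\ne i}x_j^2\Big)
 \ =\ 2\displaystyle\sum_iy_ix_i^2-s^2,
\]
and Newton's identities give $E_{2,0}=-s/2$ and $4E_{4,0}=s^2/2-S_4(x)$. Hence
\[
 \varphi_1\ \coloneqq\ 2E_{0,2}+2E_{2,1}+4E_{4,0}\ =\ \frac{s^2}2-\sum_i(y_i-x_i^2)^2\quad\text{ on }X.
\]
So $\varphi_1$ is maximal exactly on $X_1\coloneqq\{(x,y)\in X:y_i=x_i^2\text{ for all }i\}$.

Now let $\pi_x(z)\coloneqq\prod_i(1+x_iz)$ and, with $\ii$ the imaginary unit,
\[
 \varphi_2(x,y)\ \coloneqq\ \sum_{t=1}^n\Big(2\operatorname{Re}\big(\pi_x(\ii t)\,\overline{\pi_\xi(\ii t)}\big)
 -\prod_{i=1}^n(1+t^2y_i)\Big).
\]
This is a real linear combination of the $E_{j,0}$ and the $E_{0,l}$. On $X_1$ the last product equals
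$|\pi_x(\ii t)|^2$, so that there
\[
 \varphi_2(x,y)\ =\ \varphi_2(\xi,\eta)-\sum_{t=1}^n\big|\pi_x(\ii t)-\pi_\xi(\ii t)\big|^2 .
\]
Since also $\pi_x(0)=\pi_\xi(0)$, the maximum on $X_1$ is attained exactly if $\pi_x=\pi_\xi$, that is, if $x$ is a
permutation of $\xi$. We conclude by Lemma~\ref{Lem:lex}, taking for $Y$ the set of all $(x,y)\in X$ with two
$x_i$ equal or some $y_i$ zero.
\end{proof}

For the next two lemmas, let $A$ and $r$ satisfy none of the conditions (i)--(iii) of Theorem~\ref{Thm:main}.
After an affine transformation we choose a set $F=\{0,a_1,a_2\}\subseteq A$ and numbers $b$ and $p$ as follows.

\smallskip
{\em Case 1: $A$ lies on a line.} Then $r\ge3$, and we may assume $A\subseteq\R$. Since (iii) fails, some point of $A$
differs from $\min A$, from $\max A$, and from their midpoint. After a reflection, it lies above the midpoint.
We may therefore assume that $\min A=0$, that the second largest point of $A$ is $a_1\coloneqq1$, and that
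$a_2\coloneqq b\coloneqq\max A$ satisfies $1<b<2$. We choose $p>0$ with
\begin{equation}\label{Eq:p}
 np\ <\ \min(A\setminus\{0\})\qquad\text{and}\qquad(5n+3)\,p\ <\ 2-b .
\end{equation}

{\em Case 2: $A$ does not lie on a line.} Then $r\ge2$. We may assume that the convex hull of $A$ has an edge with
endpoints $0$ and $a_1$, and we choose $a_2\in A$ outside this edge. Then $a_1,a_2$ are linearly independent.
We put $b\coloneqq0$ and $p\coloneqq\frac12$.

\smallskip
In both cases, with $\delta_a$ denoting the Dirac law at $a$, let
\[
 B\coloneqq(1-p)\delta_0+p\,\delta_{a_1},\qquad U\coloneqq\delta_{a_1}-\delta_0,\qquad
 W\coloneqq\delta_{a_2}-(1-b)\delta_0-b\,\delta_{a_1},
\]
and for $\epsilon>0$ and $x,y\in\R^n$ define a tuple of signed measures by
\[
 P^\epsilon(x,y)\ \coloneqq\ \big(B+\epsilon x_iU+\epsilon^2y_iW\ :\ i\in\underline n\big).
\]
We use the notation $\Conv_P$ for such tuples too. Every element of $\Prob(F)^n$ has this form, with all $y_i\ge0$.
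For small $\epsilon$, the tuple $Q^\epsilon\coloneqq P^\epsilon(\xi,\eta)$ belongs to $\Prob(F)^n$.

\begin{Lem}\label{Lem:extract}
For each $(j,l)\in I$ there is a function $g_{j,l}$ such that, uniformly for $(x,y)$ in bounded sets,
\[
 \lim_{\epsilon\to0}\ \epsilon^{-j-2l}\,\Conv_{P^\epsilon(x,y)}\,g_{j,l}\ =\ E_{j,l}(x,y).
\]
\end{Lem}

\begin{proof}
With $M_{j,l}\coloneqq B^{\ast(n-j-l)}\ast U^{\ast j}\ast W^{\ast l}$ we have
\[
 \Conv_{P^\epsilon(x,y)}\ =\ \sum_{j+l\le n}\epsilon^{j+2l}E_{j,l}(x,y)\,M_{j,l}.
\]
Fix $(j,l)\in I$. It suffices to show that $M_{j,l}$ is not a linear combination of the $M_{j',l'}$ with
$(j',l')\ne(j,l)$ and $j'+2l'\le j+2l$. For then, all supports being finite, some function $g_{j,l}$ has
integral $1$ with respect to $M_{j,l}$ and integral $0$ with respect to each of these $M_{j',l'}$.

Consider the algebra homomorphism from $\R[Z_0,Z_1,Z_2]$ to the finitely supported signed measures under convolution
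that sends $Z_0,Z_1,Z_2$ to $\delta_0,\delta_{a_1},\delta_{a_2}$. The equations
\[
 Z_0=\mathsf B-p\,\mathsf U,\qquad Z_1=\mathsf B+(1-p)\mathsf U,\qquad Z_2=\mathsf B+(b-p)\mathsf U+\mathsf W
\]
define new indeterminates $\mathsf B,\mathsf U,\mathsf W$, with images $B,U,W$. We give them the weights $0,1,2$.
A linear relation of the kind to be excluded would yield a nonzero form $R$ of degree $n$ in the kernel, whose part
of highest weight contains the monomial $\mathsf B^{n-j-l}\mathsf U^j\mathsf W^l$.

In Case 2, and in Case 1 with $b$ irrational, distinct monomials of degree $n$ in the $Z_i$ are sent to distinct
Dirac laws. So no such $R$ exists.

In the remaining case $b=1+\nu/\lambda$ with coprime $\nu,\lambda\in\N$, and $\lambda\ge2$ because $b<2$.
Two monomials of degree $n$ in the $Z_i$ have the same image exactly if their exponent vectors differ by an integer
multiple of $(-\nu,\lambda+\nu,-\lambda)$, and their difference is then divisible by
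\[
 \Phi\ \coloneqq\ Z_0^\nu Z_2^\lambda-Z_1^{\lambda+\nu}.
\]
As $R$ is a linear combination of such differences, $\Phi$ divides $R$. The part of highest weight of $\Phi$ is
$(-p)^\nu\mathsf U^\nu\mathsf W^\lambda$. Hence that of $R$ is divisible by $\mathsf U\mathsf W^2$. This gives $j\ge1$
and $l\ge2$, contrary to $(j,l)\in I$.
\end{proof}

Let $F_n\coloneqq\{ja_1+la_2:j,l\in\N_0,\ j+l\le n\}$ be the set of all sums of $n$ elements of $F$. The sets
$D_r(Q^\epsilon)$ below are formed in $\Prob(A)^n$.

\begin{Lem}\label{Lem:local}
{\rm(a)} If $\epsilon$ is sufficiently small, then each $P\in D_r(Q^\epsilon)$ with $\Conv_P(F_n)=1$ belongs to
$\Prob(F)^n$.

{\rm(b)} Let $\epsilon\to0$ along a sequence, and let $P^\epsilon(x^\epsilon,y^\epsilon)\in D_r(Q^\epsilon)$. Then the
points $(x^\epsilon,y^\epsilon)$ are bounded, and all their limit points lie in $X$.
\end{Lem}

\begin{proof}
{\em Case 1.} For $P\in D_r(Q^\epsilon)$ the means of the $P_i$ are nonnegative and add up to $np$.
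By~\eqref{Eq:p}, every $P_i$ therefore has an atom at $0$. So each atom of a $P_i$ is an atom of $\Conv_P$, and (a)
follows from $A\cap F_n=F$.

For (b), let $\gamma\coloneqq b(b-1)>0$. A law $B+uU+wW$ has the first three moments $\mu\coloneqq p+u$,
$\mu+\gamma w$, and $\mu+(b+1)\gamma w$. Its second and third cumulants are thus
\[
 \kappa_2\ =\ \mu-\mu^2+\gamma w,\qquad\kappa_3\ =\ \mu-3\mu^2+2\mu^3+(b+1-3\mu)\gamma w.
\]
Up to affine functions of $u$, the quantities $\kappa_2$ and $\kappa_3-(b+1-3p)\kappa_2$ are equal to
\[
 \gamma w-u^2\qquad\text{and}\qquad(b-2+3p)u^2+2u^3-3\gamma uw .
\]
Cumulants add under convolution, and $r\ge3$. So $(x,y)\coloneqq(x^\epsilon,y^\epsilon)$ satisfies $S_1(x)=0$ and
\begin{align}
 \gamma S_1(y)-S_2(x)\ &=\ (\gamma-1)s,\label{Eq:k2}\\
 (2-b-3p)\big(S_2(x)-s\big)\ &=\ \sum_i\epsilon x_i\,(2x_i^2-3\gamma y_i)\ -\ \epsilon(2-3\gamma)S_3(\xi).\label{Eq:k3}
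\end{align}
The means $p+\epsilon x_i$ lie in $[0,np]$, so $|\epsilon x_i|\le np$. Since $y_i\ge0$, the sum in~\eqref{Eq:k3}
is at most
\[
 np\,\big(2S_2(x)+3\gamma S_1(y)\big)\ =\ 5np\,S_2(x)+3np(\gamma-1)s,
\]
by~\eqref{Eq:k2}. Now \eqref{Eq:p} shows that $S_2(x)$ is bounded, and then so is $S_1(y)$. Hence $(x,y)$ is bounded,
and the right hand side of~\eqref{Eq:k3} tends to zero. This yields $S_2(x)\to s$, and $S_1(y)\to s$
by~\eqref{Eq:k2}.

\smallskip
{\em Case 2.} Choose linear functionals $\alpha,\beta$ on $\R^d$ with $\alpha(a_1)=\beta(a_2)=1$ and $\alpha(a_2)=0$, and
such that $\beta$ is nonnegative on $A$ and vanishes there exactly at the points of the chosen edge.

First let $P\in D_r(B,\ldots,B)$. Then $\Conv_P\,\beta=0$, so all $P_i$ are concentrated on that edge. Under each $P_i$
the variance of $\alpha$ is then at most $\frac14$, with equality only if $P_i=B$. These variances add up to $n/4$, so
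$P=(B,\ldots,B)$.

By compactness it follows that, for small $\epsilon$ and each $P\in D_r(Q^\epsilon)$, all $P_i$ have atoms at $0$ and at
$a_1$. If moreover $\Conv_P(F_n)=1$ and $a$ is an atom of some $P_i$, then both $a$ and $a+(n-1)a_1$ belong to $F_n$.
By linear independence of $a_1$ and $a_2$, this forces $a\in F$, and (a) is proved.

Under a law $B+uU+wW$, the functional $\alpha$ has mean $\frac12+u$ and variance $\frac14-u^2$, and $\beta$ has mean
$w$. So in (b) we even have $(x^\epsilon,y^\epsilon)\in X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:polytope}]
(a) For $t\in\N$ let $x^t$ maximise $\Psi_t\circ\Pi$ on $K^n$. Comparison with the points of $D$ gives
\[
 f_0(x^t)-t\sum_{\ell=1}^r\big(f_\ell(x^t)-c_\ell\big)^2\ \ge\ \max_Df_0-\frac1t\max_{K^n}\|\Pi\|^2 .
\]
Hence any limit point $x$ of $(x^t)$ lies in $D$ and maximises $f_0$ there.

Let $e\coloneqq\min\{r,\dim K\}$. By Lemma~\ref{Lem:penalty}, each $x^t$ satisfies~\eqref{Eq:faces}, and in particular all
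$x^t_i$ lie in the union of the faces of dimension at most $e$. This union is closed, and the relative interior of
each $e$-dimensional face is open in it. So $x$ satisfies the inequality in~\eqref{Eq:faces} whenever
$\dim\Gamma\ge e$, and trivially also if $\dim\Gamma=0$. This completes the proof if $e\le1$, and in particular if $K$
is a segment.

If $e=2$, the edges remain. For each edge in turn, we keep the $x_i$ outside its relative interior fixed, and apply
the result for segments to the other $x_i$, if there are any. The new point again maximises $f_0$ on $D$, and it satisfies
the required inequality for this edge. The counts for all other faces of positive dimension are unchanged.

\smallskip
(b) We may assume $n\ge2$. Choose an edge of $K$, an affine function $\beta\ge0$ on $K$ vanishing exactly on it, and an
affine function $\alpha$ with values $\pm1$ at its endpoints. The image of $K$ under $(\alpha,\beta)$ is a neighbourhood
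of the origin in $\R\times[0,\infty[$. After multiplying $\alpha$ and $\beta$ by a large constant, it contains all the points
$(\xi_i,\eta_i)$. Let $f_0,f_1,f_2,f_3$ be the functions $\varphi,E_{1,0},E_{2,0},E_{0,1}$ of the $n$ image points, with
$\varphi$ from Lemma~\ref{Lem:model}. Put $(c_1,c_2,c_3)\coloneqq(0,-s/2,s)$, and $f_\ell\coloneqq0$ and $c_\ell\coloneqq0$ for
$\ell>3$. The image of $D$ is contained in $X$ and contains $(\xi,\eta)$, so Lemma~\ref{Lem:model} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:bounds}]
(a) Each $P\mapsto\Conv_P\,h$ is symmetric and multiaffine. The relative interior of a $j$-dimensional face of $\Prob(A)$
consists of the laws with a given support of $j+1$ points. So Theorem~\ref{Thm:polytope}(a) applies. The equality
in~\eqref{Eq:bound} is Vandermonde's identity.

\smallskip
(b) Let $J\coloneqq\{-1,1\}$ if $r=1$, and $J\coloneqq\{-1,0,1\}$ if $r=2$. Put $\Omega\coloneqq J\times\underline m$ and
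$n\coloneqq m^{r+1}$. Let $\Omega_1,\ldots,\Omega_n\subseteq\Omega$ be the graphs of all maps from $J$ to $\underline m$, and let
$Q_i$ be uniform on $\Omega_i$. For $P\in\Prob(\Omega)^n$, let $\omega_1,\ldots,\omega_n$ be independent with laws
$P_1,\ldots,P_n$, and let $V_i\in J$ be the first component of $\omega_i$. Let $X_0$ be the set of those $P$ under which
$\sum_iV_i$ has the same first $r$ moments as under $Q$. We apply Lemma~\ref{Lem:lex} to
\[
 \varphi_1\coloneqq\E\sum_{i\ne j}V_iV_j,\qquad\varphi_2\coloneqq\E\sum_{i\ne j}V_i^2V_j^2,\qquad
 \varphi_3\coloneqq-\sum_{j=1}^n\mathbb P(\omega_i\notin\Omega_j\text{ for all }i).
\]

On $X_0$ we have $\varphi_1=-\sum_i(\E V_i)^2$, so $X_1$ consists of the $P\in X_0$ with all $V_i$ centred. On $X_1$ the sum
$\sum_i\E V_i^2$ is constant, trivially if $r=1$ and by the second constraint if $r=2$. So there $\varphi_2$ is a constant
minus $\sum_i(\E V_i^2)^2$, and $X_2$ consists of the $P$ with all $V_i$ uniform on $J$. Finally $\varphi_3\le0=\varphi_3(Q)$.
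If $P\in X_2$ and $\varphi_3(P)=0$, then for each $j$ some $P_i$ is concentrated on $\Omega_j$, and hence equal to $Q_j$.
Thus $X_3$ consists of the permutations of $Q$. We obtain a function $\varphi(P)$, the expectation of a symmetric function
of $(\omega_1,\ldots,\omega_n)$, with
\begin{equation}\label{Eq:strict}
 \varphi(P)\ <\ \varphi(Q)\quad\text{ for each $P\in X_0$ having two equal components}.
\end{equation}

Let $\vartheta$ map $\Omega$ injectively into $\{(n+1)^l:l\in\N_0\}$. For integers $M>n\max\vartheta$, identify $\Omega$ with a set
$A_M\subseteq\R$ by sending $\omega=(v,l)$ to $v+\vartheta(\omega)/M$. The fractional part of the sum of the images of
$\omega_1,\ldots,\omega_n$ determines $\sum_i\vartheta(\omega_i)$, whose digits in base $n+1$ tell how often each point of $\Omega$
occurs. Hence $\varphi(P)=\Conv_P\,g_M$ for some function $g_M$.

Suppose that, for infinitely many $M$, the problem given by $A_M,Q,g_M$ had a maximiser with two equal components.
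A limit point of these maximisers would lie in $X_0$ and violate~\eqref{Eq:strict}. So $N(A_M,r)\ge n$ for large $M$, and we
take $A\coloneqq MA_M$.

\smallskip
(c) Among the maximisers, choose $P$ with $\sum_a\Conv_P(\{a\})^2$ as large as possible. By strict convexity,
\begin{equation}\label{Eq:midpoint}
 \Conv_P\text{ is not the midpoint of two distinct laws }\Conv_{P'},\Conv_{P''}\text{ with }P',P''\in D_r(Q).
\end{equation}

Let $r\le1$. Suppose that $P_1\ne P_2$, say, have the same support, and put $\Delta\coloneqq P_2-P_1$. For real $t$ near $0$,
replacing them by $P_1+t\Delta$ and $P_2-t\Delta$ keeps us in $D_r(Q)$, and it changes $\Conv_P$ by
$t(1-t)\,\Delta\ast\Delta\ast P_3\ast\dots\ast P_n$. A convolution of nonzero finitely supported signed measures on $\R^d$ is nonzero,
as one sees from the lexicographically largest atoms. Since $t(1-t)$ covers a neighbourhood of $0$, this
contradicts~\eqref{Eq:midpoint}. So distinct $P_i$ have distinct supports, and $N(A,r)\le2^k-1$.

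Now let $A=\{0,1,2\}$, with $r$ arbitrary. The generating functions of the laws on $A$ are exactly the real polynomials of
degree at most $2$ with value $1$ at $1$ and no zero in the open right half-plane. By grouping zeros in pairs, we see that the
generating functions of $n$-fold convolutions are described in the same way, with degree at most $2n$. That of $\Conv_P$ can
thus be written as
\[
 G(z)\ =\ z^{n_0}\,R(z)\prod_{j=1}^{l}(1-q_j+q_jz^2)^{n_j},
\]
where $R(1)=1$, the zeros of $R$ have negative real parts, the $q_j\in\mathopen]0,1\mathclose[$ are distinct, $n_0\in\N_0$, and
$n_1,\ldots,n_l\in\N$.

If $\deg R>r$, replace $R$ by $R\pm\epsilon(z-1)^{r+1}$. If $l>r$, add $\pm\epsilon(z^2-1)^{r+1}$ to the factor
$\prod_{j=1}^{r+1}(1-q_j+q_jz^2)$, which as a polynomial in $z^2$ has $r+1$ simple negative zeros. For small $\epsilon>0$, either
change preserves the degree of $G$, the absence of zeros in the open right half-plane, and the derivatives of orders $0,\ldots,r$
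at $1$. This contradicts~\eqref{Eq:midpoint}, so $\deg R\le r$ and $l\le r$.

Split $R$ into at most $\lceil r/2\rceil$ generating functions of degree $2$ or $1$, at most one of them linear. If there is a
linear one and $n_0\ge1$, move one factor $z$ into it. Split the remaining power of $z$ into factors $z^2$ and at most one factor
$z$. Together with the $1-q_j+q_jz^2$, this gives $\lceil\frac12\deg G\rceil\le n$ factors, which we complete to $n$ by factors $1$.
The result is a maximiser with at most $\lceil r/2\rceil+r+3$ distinct components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Each of (i)--(iii) implies $N(A,r)<\infty$, by affine invariance and Theorem~\ref{Thm:bounds}(a),(c).

Assume now that none of them holds, let $n\ge2$, and use the notation of Lemmas~\ref{Lem:model}--\ref{Lem:local}. Write the
function of Lemma~\ref{Lem:model} as $\varphi=\sum_{(j,l)\in I}c_{j,l}E_{j,l}$, and put
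\[
 g_\epsilon\ \coloneqq\ \sum_{(j,l)\in I}c_{j,l}\,\epsilon^{-j-2l}g_{j,l}.
\]
Let $Y$ be the set of all $P\in\Prob(A)^n$ with $P_i=\delta_a\ast P_j$ for some $i\ne j$ and some $a$. Only the finitely many
$a\in A-A$ can occur here, so $Y$ is closed. We claim that, for all sufficiently small $\epsilon$,
\begin{equation}\label{Eq:claim}
 \Conv_P\,g_\epsilon\ <\ \Conv_{Q^\epsilon}\,g_\epsilon\quad\text{ for }P\in Y\cap D_r(Q^\epsilon)\cap\Prob(F)^n .
\end{equation}
Otherwise there are counterexamples $P^\epsilon(x^\epsilon,y^\epsilon)$ along a sequence $\epsilon\to0$. By
Lemma~\ref{Lem:local}(b) we may assume that $(x^\epsilon,y^\epsilon)\to(x,y)\in X$. Lemma~\ref{Lem:extract} gives
$\varphi(x,y)\ge\varphi(\xi,\eta)$, so by Lemma~\ref{Lem:model} the $x_i$ are distinct and the $y_i$ are positive. Eventually the
components of $P^\epsilon(x^\epsilon,y^\epsilon)$ are therefore distinct laws with the common finite support $F$. No two such laws
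are translates of each other, which contradicts membership in $Y$.

Fix $\epsilon$ so small that \eqref{Eq:claim} and Lemma~\ref{Lem:local}(a) apply, and put $Q\coloneqq Q^\epsilon$. We use
Lemma~\ref{Lem:lex} with
\[
 X_0\coloneqq D_r(Q),\qquad\varphi_1(P)\coloneqq\Conv_P(F_n),\qquad\varphi_2(P)\coloneqq\Conv_P\,g_\epsilon .
\]
By Lemma~\ref{Lem:local}(a) we have $X_1=X_0\cap\Prob(F)^n$. This set contains $Q$, so $X_2\cap Y=\emptyset$ by~\eqref{Eq:claim}.
Hence, for a suitable linear combination $g$ of $g_\epsilon$ and the indicator of $F_n$, no maximiser belongs to $Y$.
As $n\ge2$ was arbitrary, $N(A,r)=\infty$.
\end{proof}

\end{document}
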